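# RANK AND CONDITIONING OF LEAST SQUARES ON RANDOM GAUSS NODES WITH VANISHING OVERSAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes must be drawn at random from a tensor Gauss grid before least squares in a polynomial space of dimension $N$ has a unique solution. For total degree $n$ and $n+1$ Gauss nodes per direction, we prove that $(1+o(1))N$ distinct uniform nodes suffice with high probability as $N\to\infty$. This holds uniformly in the dimension, the degree and the product measure. In fixed dimension the relative excess is $O(\log n/n)$. Hyperbolic crosses in fixed dimension $d\ge3$ also need only $(1+o(1))N$ nodes. The method further bounds the condition number for total degree spaces in fixed dimension. With $(1+\varepsilon)N$ uniform nodes and $C\sqrt{\log n/n}\le\varepsilon\le1/2$, it is at most $\exp(C\varepsilon^{-1}\log^3n)$ with high probability for Jacobi measures. A similar bound, depending on the spacing of the nodes, holds for every product measure under Christoffel sampling.

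**Key words.** Least squares, Gauss quadrature, random subsampling, unisolvence, sharp threshold

## 1. Introduction

This paper concerns least squares approximation of a function of $d$ variables in a polynomial space of dimension $N$, from as few random samples as possible. The samples are taken from the tensor product Gauss grid of the measure of orthogonality. Zhou, Narayan and Xiu [21] proposed to draw $M$ nodes uniformly from this grid and to weight them by the Gauss weights. They proved stability when $M/\log M$ exceeds a multiple of $N$ that may depend on the measure, the dimension and the degree. Related methods for sparse recovery appear in [20, 11].

For independent samples, the standard guarantees come from matrix concentration and require on the order of $N\log N$ points, even under the optimal Christoffel distribution [7]. Designs of linear size can be computed by selecting points adaptively [18], and barrier methods give dimension-free error bounds at any fixed oversampling factor above one [3, 6]. These results do not apply to an unoptimized random subset. Nevertheless, the total degree experiments in [21] converge very well with $M$ proportional to $N$.

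A more basic question comes first: *how many random Gauss nodes are needed for the design matrix to have full rank?* For Monte Carlo points with a density, the answer is $N$ almost surely. A grid is far from general position. A polynomial of degree $n$ can vanish at all but a fraction $1/(n+1)$ of the $(n+1)^d$ nodes. Full rank is assumed when the problem is formulated in [21], and is obtained there only as a consequence of stability.

The closest results belong to matroid and coding theory. Karger's theorem on sampling in matroids [12] again loses a logarithm. Counting common zeros, as done by Abbe, Shpilka and Wigderson [1], gives a linear bound. With the sharp counts of [4], that bound is asymptotically exact as $d\to\infty$, but in fixed dimension it gives the factor $d/(d-1)$. Fixed degrees on the Boolean cube are treated in [2, 15]. The capacity theorem for Reed–Muller codes [13] identifies an exact threshold, but it uses a doubly transitive symmetry group, which a general Gauss grid does not have.

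We show that the threshold is $(1+o(1))N$ for every measure, for total degree spaces in all dimensions and for hyperbolic crosses in fixed dimension $d\ge3$ (Theorems 3.4 and 3.5). The proof compares leave-one-out events in consecutive degrees and needs no symmetry. Such events define the EXIT functions of [13], nested codes are used in [17], and the polynomials involved are the classical separators of a point set [10]. The inequality that links them here, Lemma 3.1, appears to be new. It survives perturbation, which gives condition number and convergence estimates for total degree spaces in fixed dimension (Sections 3.2 and 3.3). These condition numbers may grow with $n$, unlike those available with $N\log N$ samples.

## 2. Problem setup

Let $\rho=\rho^1\times\dots\times\rho^d$ with $d\ge2$, where each $\rho^i$ is a probability measure on $\mathbb R$ with finite moments and infinite support. Let $\psi_\alpha$ be the tensor product orthonormal polynomials. Put $m=n+1$, and let $\Theta$ be the product of the $m$-point Gauss rules. It has $K=m^d$ nodes $z=(z^1,\dots,z^d)$, with positive weights $w_z$ summing to one.

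**2.1. Polynomial spaces.** Let $\Lambda\subset\{0,\dots,n\}^d$ be a lower set, meaning that it is closed under decreasing an entry. Put $\mathbb P_\Lambda=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\}$ and $N=|\Lambda|$. The main examples are:

- total degree (TD), where $|\alpha|_1\le n$ and $N=\binom{n+d}d\ge K/d!$;
- hyperbolic cross (HC), where $\prod_i(\alpha_i+1)\le m$ and $N\asymp n\log^{d-1}n$ for fixed $d$.

We also use the enlarged lower sets
$$\Lambda_j=\{\alpha+\beta:\alpha\in\Lambda,\ \beta\in\mathbb N_0^d,\ |\beta|_1\le j\}\cap\{0,\dots,n\}^d,\qquad N_j=|\Lambda_j|,$$
and the $N_j$-dimensional spaces of weighted grid values
$$V_j=\{(\sqrt{w_z}\,g(z))_{z\in\Theta}:g\in\mathbb P_{\Lambda_j}\}.$$
On $\Theta$, the power $(x^i)^m$ agrees with a polynomial of lower degree in $x^i$. Hence
$$V_j\subset V_{j+1},\qquad x^iV_j\subset V_{j+1}\quad(1\le i\le d).\tag{2.1}$$
For $U\subset\Theta$, let $V_j[U]$ be the subspace of elements of $V_j$ supported in $U$.

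**2.2. Weighted least squares on random nodes.** Given $S\subset\Theta$, the approximation $f_S$ minimizes $\sum_{z\in S}w_z(g(z)-f(z))^2$ over $g\in\mathbb P_\Lambda$. The design matrix is
$$\widehat{\mathbf D}_S=(\sqrt{w_z}\,\psi_\alpha(z))_{z\in S,\ \alpha\in\Lambda}.$$
By exactness of the Gauss rule, $\widehat{\mathbf D}_\Theta$ has orthonormal columns. Thus $\operatorname{cond}(\widehat{\mathbf D}_S)\le1/\sigma_{\min}(\widehat{\mathbf D}_S)$. The nullity of $\widehat{\mathbf D}_S$ is the dimension of $\{u\in V_0:u|_S=0\}$.

Let $z_1,\dots,z_K$ be a uniformly random ordering of $\Theta$, and put $S_M=\{z_1,\dots,z_M\}$. Define
$$M^*=\min\{M:\operatorname{rank}\widehat{\mathbf D}_{S_M}=N\}\ge N.$$
A *Bernoulli set* of density $p$ contains each node independently with probability $p$. It can be realized as $S_X$, where $X$ is binomial and independent of the ordering.

**2.3. Polynomials on a tensor grid.** We use three known facts.

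**(F1)** [8, 5] Order the nodes in direction $i$ in any way as $y^i_0,\dots,y^i_n$. For a lower set $\Lambda$, the set $\mathcal B=\{(y^1_{\alpha_1},\dots,y^d_{\alpha_d}):\alpha\in\Lambda\}$ is unisolvent for $\mathbb P_\Lambda$. Its interpolation operator is $\sum_{\alpha\in\Lambda}\bigotimes_i(I^i_{\alpha_i}-I^i_{\alpha_i-1})$, where $I^i_k$ interpolates at $y^i_0,\dots,y^i_k$ and $I^i_{-1}=0$.

**(F2)** [9] A polynomial with leading monomial $x^\alpha$, $\alpha\in\{0,\dots,n\}^d$, is nonzero at no fewer than $\prod_i(m-\alpha_i)$ nodes.

**(F3)** [4] List the set $\{\alpha\in\{0,\dots,n\}^d:|\alpha|_1\le k\}$ in decreasing lexicographic order as $\alpha^{(1)},\alpha^{(2)},\dots$. Any $r$ linearly independent polynomials in the span of these monomials have at most $K\sum_i\alpha^{(r)}_im^{-i}$ common zeros in $\Theta$.

## 3. Random Gauss nodes near the minimal sample size

**3.1. Rank analysis.** Consider the nodes whose values are not determined by the other samples:
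$$U_j(S)=\{z\in\Theta:\text{ some }u\in V_j\text{ has }u(z)=1\text{ and }u=0\text{ on }S\setminus\{z\}\}.$$
This set increases with $j$ and decreases with $S$. Whether $z\in U_j(S)$ depends only on $S\setminus\{z\}$.

**LEMMA 3.1.** *For every $S\subset\Theta$ and $j\ge0$,*
$$|S\cap U_j(S)|\le\dim V_j[U_{j+1}(S)].$$

*Proof.* For each $z\in S\cap U_j(S)$, choose $u_z\in V_j$ as in the definition. The restrictions of these functions to $S$ are distinct unit vectors, so the functions are linearly independent.

It remains to show that each $u_z$ is supported in $U_{j+1}(S)$. This set contains $z$. Suppose that $u_z(y)\ne0$ with $y\ne z$, and choose $i$ with $y^i\ne z^i$. By (2.1), $(x^i-z^i)u_z\in V_{j+1}$. This function vanishes on all of $S$ but not at $y$. Hence $y\in U_{j+1}(S)$. $\square$

**LEMMA 3.2.** *For every $U\subset\Theta$, $\dim V_j[U]\le N_j|U|/K$.*

*Proof.* Label the nodes in each direction by $\mathbb Z/m\mathbb Z$ and fix an ordering of the labels. Add to all labels a uniform random shift, independently in each direction. Let $\mathcal B$ be the resulting set in (F1) for $\Lambda_j$. Each of its $N_j$ points is uniform on $\Theta$, so $\mathbb E|\mathcal B\cap U|=N_j|U|/K$. An element of $V_j[U]$ is determined by its values on $\mathcal B\cap U$. Thus $\dim V_j[U]\le|\mathcal B\cap U|$ for every shift. $\square$

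The two lemmas give a bound with no constant depending on the measure or the dimension.

**THEOREM 3.3.** *Let $\Lambda$ be any lower set and $S$ a Bernoulli set of density $p>0$. For every $J\ge1$,*
$$\mathbb E\big[N-\operatorname{rank}\widehat{\mathbf D}_S\big]\le N\prod_{j=0}^{J-1}\frac{N_j}{pK}.$$

*Proof.* The events $z\in S$ and $z\in U_j(S)$ are independent. Therefore
$$p\,\mathbb E|U_j(S)|=\mathbb E|S\cap U_j(S)|\le\frac{N_j}K\,\mathbb E|U_{j+1}(S)|.\tag{3.1}$$
Iterate this inequality and use $|U_J(S)|\le K$. An element of $V_0$ that vanishes on $S$ is supported in $U_0(S)$. By Lemma 3.2, the nullity is at most $N|U_0(S)|/K$. $\square$

**3.1.1. Total degree spaces.** For fixed $d$, Theorem 3.3 already gives a relative excess $O(\sqrt{\log n/n})$. We improve this by using that Lemma 3.2 has slack unless $U$ is almost all of $\Theta$.

**THEOREM 3.4.** *For the TD space and every $\rho$, the following hold.*

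*(i) For all $n\ge1$ and $d\ge2$, $\ \mathbb EM^*\le\big(1+\frac4{d-1}\big)N$.*

*(ii) There is $C$, depending only on $d$, such that for $n\ge C$,*
$$\Pr\Big\{M^*\le N\Big(1+\frac{C\log n}n\Big)\Big\}\ge1-\frac1n.$$

*Consequently $M^*/N\to1$ in probability as $N\to\infty$, uniformly in $d$, $n$ and $\rho$.*

*Proof of (i).* We follow the counting argument of [1]. Draw nodes with replacement, which can only delay full rank, and put $\xi(\alpha)=\sum_i\alpha_im^{-i}$. When the nullity is $r$, the next draw lowers it with probability at least $1-\xi(\alpha^{(r)})$, by (F3). Thus, with $\alpha$ uniform on $\Lambda$,
$$\frac{\mathbb EM^*}N\le1+\mathbb E\frac{\xi(\alpha)}{1-\xi(\alpha)}.$$
Write $s=n-\alpha_1$ and $y=\sum_{i\ge2}\alpha_im^{1-i}\le s/2$. Then
$$\frac\xi{1-\xi}=\frac{\alpha_1+y}{s+1-y}\le\frac{2(\alpha_1+y)}{s+1}.$$
Given $s$, each $\alpha_i$ with $i\ge2$ has mean $s/d$, so $\mathbb E[y/(s+1)]\le1/d$. Each value of $s$ occurs for $\binom{s+d-1}{d-1}$ indices, so
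$$\mathbb E\frac{\alpha_1}{s+1}=\frac1{(d-1)N}\sum_{s=0}^{n}(n-s)\binom{s+d-1}{d-2}\le\frac1{d-1}.$$
The last step uses $\sum_{t=0}^n(n+1-t)\binom{t+d-2}{d-2}=N$. This proves (i).

*Proof of (ii).* Take $n$ large. Constants below depend only on $d$. Put
$$J=\lceil15\log m\rceil,\qquad\eta=(2J+d)/m,\qquad h=m^{d-1}.$$
If $|U|\le kh$ for an integer $k\le m$, then (F3) gives
$$\dim V_j[U]\le\#\{\alpha\in\Lambda_j:\alpha_1\ge m-k\}\le\binom{k+j-1+d}d.$$
Taking $k=\lceil|U|/h\rceil$, we obtain
$$\dim V_j[U]\le\frac K{d!}\Big(\frac{|U|}K+\eta\Big)^d,\qquad j\le2J.\tag{3.2}$$
By (F3) with $r=1$, a nonzero element of $V_j$ has at least $(m-j)m^{d-2}\ge K/(2m)$ nonzero entries when $j\le2J$.

*Step 1: a quarter of the grid becomes determined.* For a large constant $B$, set
$$M_i=\lceil(1+B\eta)K/d!\rceil+ih,\qquad\tau_i=1-|U_{2J-i}(S_{M_i})|/K,\qquad0\le i\le J.$$
The sequence $\tau_i$ is nondecreasing, and $M_i/K=1/d!+o(1)$. We claim that for each $i<J$, with probability at least $1-2n^{-4}$,
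$$\tau_i\le\tfrac14\quad\Longrightarrow\quad\tau_{i+1}\ge\tfrac32\tau_i+\eta.\tag{3.3}$$

Write $j=2J-i-1$ and $M=M_i$. The sets $T_t=\Theta\setminus U_j(S_t)$ increase with $t$. Put
$$a_t=\frac{|T_t\cap S_t|}t,\qquad b_t=\frac{|T_t\setminus S_t|}{K-t},\qquad\zeta_t=\mathbf 1\{z_t\in T_t\}=\mathbf 1\{z_t\in T_{t-1}\}.$$
Revealing the ordering forwards and backwards gives, respectively,
$$\mathbb E[\zeta_t\mid z_1,\dots,z_{t-1}]=b_{t-1},\qquad\mathbb E[\zeta_t\mid z_{t+1},\dots,z_K]=a_t.$$

For adapted indicators with conditional means $\pi_t$ and any real $\gamma$, the variable $\exp(\gamma\sum\zeta_t-(e^\gamma-1)\sum\pi_t)$ has expectation at most one. Apply this over $M<t\le M+h$, forwards with $e^\gamma=7/6$ and backwards with $e^\gamma=6/7$. By Markov's inequality, with probability at least $1-2n^{-4}$,
$$\tfrac17\sum a_t-4\log n\le\log\tfrac76\sum\zeta_t\le\tfrac16\sum b_{t-1}+4\log n.$$
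On this range of $t$, monotonicity of $T_t$ gives $a_t\ge a_M-O(1/m)$ and $b_{t-1}\le b_{M+h}+O(1/m)$. Since $h\ge m$, it follows that $b_{M+h}\ge\frac67a_M-O(\eta)$. Now $\tau_{i+1}$ is a convex combination of $a_{M+h}$ and $b_{M+h}$, so
$$\tau_{i+1}\ge\tfrac67a_M-O(\eta).\tag{3.4}$$

On the other hand, if $\tau_i\le1/4$ and $B\eta\le1$, Lemma 3.1 and (3.2) give
$$1-a_M\le\frac{(1-\tau_i+\eta)^d}{1+B\eta}\le\frac{1-\frac74\tau_i+O(\eta)}{1+B\eta}\le1-\tfrac74\tau_i-\tfrac B4\eta+O(\eta).$$
The implied constants do not depend on $B$ once $n$ is large. For large $B$, this and (3.4) prove (3.3). As $(3/2)^{J-1}\eta>1$, we conclude that $\tau_J>1/4$ with probability at least $1-2Jn^{-4}$.

*Step 2: the rest becomes determined.* Let $S=S_X$ be a Bernoulli set with $pK=M_J+Jh$. Since $h^2\ge K$, Hoeffding's inequality gives $|X-pK|\le Jh$ except with probability $2e^{-2J^2}$. Put $v_j=|U_j(S)|/K$. By Step 1, the event $G=\{v_J\le3/4\}$ fails with probability $O(n^{-3})$.

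On $G$, for $j<J$, either $V_j[U_{j+1}(S)]=\{0\}$ or $1/(2m)\le v_{j+1}\le3/4$. In the second case,
$$(v_{j+1}+\eta)^d\le(v_{j+1}+\eta)^2\le v_{j+1}\big(\tfrac34+2\eta+2m\eta^2\big)\le\tfrac45v_{j+1}.$$
Use (3.2) in place of Lemma 3.2 in (3.1). Since $p\ge1/d!$, this gives
$$\mathbb Ev_j\le\tfrac45\,\mathbb Ev_{j+1}+O(n^{-3}).$$
Hence $\mathbb Ev_0\le(4/5)^J+O(n^{-3})=O(n^{-3})$. Rank deficiency implies $v_0\ge1/(2m)$, so it has probability $O(n^{-2})$. Except with probability $O(n^{-2})$, therefore,
$$M^*\le M_J+2Jh\le N\big(1+O(\log n/n)\big).$$
This proves (ii).

Finally, every sequence with $N\to\infty$ has a subsequence along which either $d\to\infty$, or $d$ is fixed and $n\to\infty$. In the first case, use (i) and $M^*\ge N$. In the second, use (ii). $\square$

**3.1.2. Hyperbolic cross spaces.**

**THEOREM 3.5.** *For the HC space with fixed $d\ge3$, $M^*/N\to1$ in probability as $n\to\infty$, uniformly in $\rho$.*

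*Proof.* Shifting $\Lambda$ by one in direction $i$ produces at most $\#\{\alpha\in\Lambda:\alpha_i=0\}=O(n\log^{d-2}n)$ new indices. Thus $N_j=(1+o(1))N$ for each fixed $j$. Fix $\varepsilon>0$, and let $S$ be a Bernoulli set with $pK=(1+\varepsilon)N$. Theorem 3.3 applies with every fixed $J$, so the nullity $R$ satisfies $\mathbb ER=o(N)$.

Now add independent uniform draws. A kernel of dimension $r\ge1$ has $r$ distinct leading monomials. If one of them has all exponents below $m/2$, the corresponding polynomial is nonzero on a fraction at least $2^{-d}$ of $\Theta$, by (F2). Otherwise, by the definition of HC, all of them are powers of single variables. One then has exponent at most $m-r/d$, and (F2) gives a fraction at least $r/(dm)$.

The expected number of further draws needed is therefore at most
$$\mathbb E\sum_{r=1}^R\Big(2^d+\frac{dm}r\Big)\le2^d\,\mathbb ER+dm(1+\log N)=o(N),$$
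where we used $d\ge3$. With probability tending to one, the union of $S$ and $\lfloor\varepsilon N\rfloor$ further draws gives full rank and has at most $(1+3\varepsilon)N$ elements. Given its size, this union is a uniform subset of $\Theta$. The result follows. $\square$

**3.2. Stability analysis.** We now allow small values where Section 3.1 required zeros. Let $\Delta$ be the ratio of the largest to the smallest distance between distinct nodes in the maximum norm. For $q:\Theta\to[0,\infty)$, write $q(U)=\sum_{z\in U}q(z)$.

For $L\ge1$, call $(q,L)$ a *majorant* of $V_J$ if $\dim W\le q(U)$ whenever a subspace $W\subset V_J$ and a set $U\subset\Theta$ satisfy
$$|u(z)|\le\|u\|_\infty/L\qquad\text{for all }u\in W,\ z\notin U.\tag{3.5}$$
This property takes the place of Lemma 3.2.

**THEOREM 3.6.** *Let $(q,L)$ be a majorant of $V_J$, and let $0<\theta<1$. Let $S$ contain each node $z$ independently with probability $p_z\ge\min\{1,q(z)/\theta\}$. With probability at least $1-\theta^Jq(\Theta)$,*
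$$\sigma_{\min}(\widehat{\mathbf D}_S)\ge K^{-1/2}(2KL\Delta)^{-J-1}.$$

*Proof.* Put $A=2KL\Delta$ and $\delta_j=A^{j-J}/(2K)$. Let $\widetilde U_j$ be the set of nodes $z$ with $p_z<1$ for which some $u\in V_j$ has $u(z)=1$ and $|u|\le\delta_j$ on $S\setminus\{z\}$. These sets increase with $j$.

Fix $j<J$, and choose such a function $u_z$ for each $z\in S\cap\widetilde U_j$. We claim that
$$|u_z(y)|\le\frac1{2KL}=\frac\Delta A\qquad\text{for }y\notin\widetilde U_{j+1}.\tag{3.6}$$
Note that $y\ne z$. If $p_y=1$, then $y\in S$ and $|u_z(y)|\le\delta_j\le1/(2KL)$. If $p_y<1$ and (3.6) fails, choose $i$ maximizing $|y^i-z^i|$. The function
$$\frac{x^i-z^i}{y^i-z^i}\,\frac{u_z}{u_z(y)}\in V_{j+1}$$
equals one at $y$, vanishes at $z$, and is bounded by $A\delta_j=\delta_{j+1}$ on the rest of $S$. This contradicts $y\notin\widetilde U_{j+1}$.

Let $u=\sum c_zu_z$ with $\max|c_z|=1$. At a node where $|c_z|=1$ we have $|u|\ge1-K\delta_j\ge1/2$. Outside $\widetilde U_{j+1}$, (3.6) gives $|u|\le1/(2L)$. So the $u_z$ are independent, and their span satisfies (3.5) with $U=\widetilde U_{j+1}$. Hence
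$$|S\cap\widetilde U_j|\le q(\widetilde U_{j+1}).$$
The events $z\in S$ and $z\in\widetilde U_j$ are independent. Taking expectations gives $\mathbb Eq(\widetilde U_j)\le\theta\,\mathbb Eq(\widetilde U_{j+1})$, and so $\mathbb Eq(\widetilde U_0)\le\theta^Jq(\Theta)$.

Suppose that some $u\in V_0$ has $\|u\|_\infty=1$ and $\max_S|u|<A^{-J-1}$. Any node with $|u(z)|>1/L$ lies outside $S$, so it has $p_z<1$. It belongs to $\widetilde U_0$, because $LA^{-J-1}\le\delta_0$. Applying the majorant property to the span of $u$ gives $q(\widetilde U_0)\ge1$. By Markov's inequality, this has probability at most $\theta^Jq(\Theta)$.

Otherwise, $\|u\|_2\le\sqrt K\,A^{J+1}\|u\|_{\ell^2(S)}$ for all $u\in V_0$, which is the assertion. $\square$

For the rest of Section 3, $\Lambda$ is the TD set and $d$ is fixed. We take
$$C_0\sqrt{\frac{\log n}n}\le\varepsilon\le\frac12,\qquad J=\Big\lceil\frac{5(d+3)\log n}\varepsilon\Big\rceil,\qquad\theta=\frac{1+\varepsilon/4}{1+\varepsilon/2},\tag{3.7}$$
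where $n\ge2$ and $C_0$ is a sufficiently large constant depending only on $d$. Then $\theta\le1-\varepsilon/5$, and
$$N_J\le(1+J/m)^dN\le(1+\varepsilon/4)N,\qquad2K\theta^J\le n^{-2}.\tag{3.8}$$

**3.2.1. Jacobi measures and uniform sampling.** This case includes the Chebyshev and uniform measures.

**THEOREM 3.7.** *Let each $\rho^i$ be a Jacobi measure with parameters greater than $-1$. Assume (3.7) and $(1+\varepsilon)N\le M\le K$. With probability at least $1-1/n$,*
$$\operatorname{cond}(\widehat{\mathbf D}_{S_M})\le\sigma_{\min}(\widehat{\mathbf D}_{S_M})^{-1}\le\exp(C\varepsilon^{-1}\log^3n),$$
*where $C$ depends only on $d$ and the parameters.*

*Proof.* In each direction the nodes are $\cos t_k$ with $t_k=k\pi/m+O(1/m)$ [19, Theorem 8.9.1]. Their separation is at least $s=cm^{-2}$ [16], and their weights are at least $m^{-C}$ [19, §15.3].

We repeat the proof of Lemma 3.2 with a well distributed ordering. Let the $k$th label be the rank of the $k$th van der Corput point among the first $m$ such points. The first $k$ van der Corput points have counting discrepancy $O(\log m)$ for every $k\le m$ [14]. Thus the first $k$ labels meet every interval $I$ of labels in $k|I|/m+O(\log m)$ elements. This remains true after any cyclic shift.

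Let $Y$ be the set of the first $k$ nodes in such an ordering, and let $z$ be any node in the same direction. The function $F(t)=\log\max\{|z-\cos t|,s\}$ has variation $O(\log m)$ on $[0,\pi]$. Its mean is $-\log2+O(1/m)$, since the untruncated mean is $-\log2$ and truncation changes it by $O(\sqrt s)$. Koksma's inequality [14] gives
$$\prod_{y\in Y\setminus\{z\}}|z-y|=2^{-k}e^{O(\log^2m)}.$$
Therefore every Lagrange polynomial of $Y$ is bounded by $e^{O(\log^2m)}$ at all the nodes.

By (F1) and the lower bound on the weights, every shifted set $\mathcal B$ for $\Lambda_J$ satisfies
$$\|u\|_\infty\le\frac L2\max_{\mathcal B}|u|\quad(u\in V_J),\qquad L=e^{C\log^2n}.$$
If $W$ and $U$ satisfy (3.5), no nonzero element of $W$ can vanish on $\mathcal B\cap U$. So $\dim W\le|\mathcal B\cap U|$. Averaging over the shifts shows that $(q,L)$ is a majorant with $q\equiv N_J/K$.

Apply Theorem 3.6 to a Bernoulli set $S_X$ with $pK=(1+\varepsilon/2)N$. Its hypotheses hold by (3.8), the failure probability is at most $n^{-2}$, and $\Delta=O(n^2)$. Chernoff's inequality gives $\Pr\{X>M\}\le e^{-c\varepsilon^2N}\le n^{-2}$. Adding rows cannot decrease $\sigma_{\min}$, which completes the proof. $\square$

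**3.2.2. General measures and Christoffel sampling.** Uniform sampling cannot be stable for all measures, as Section 4.2 shows. For a general measure we use the discrete form of the distribution in [7], with a slightly enlarged index set:
$$\lambda(z)=w_z\sum_{\alpha\in\Lambda_J}\psi_\alpha(z)^2,\qquad\lambda(\Theta)=N_J.$$

**THEOREM 3.8.** *Let $\rho$ be arbitrary and assume (3.7). Let $S$ contain each node independently with probability $\min\{1,(1+\varepsilon/2)\lambda(z)\}$. Then $\mathbb E|S|\le(1+\varepsilon)N$, and with probability at least $1-n^{-2}$,*
$$\operatorname{cond}(\widehat{\mathbf D}_S)\le\exp\big(C\varepsilon^{-1}\log n\,\log(n\Delta)\big),$$
*where $C$ depends only on $d$.*

*Proof.* The bound on $\mathbb E|S|$ follows from (3.8). Take $L=\sqrt{5K/\varepsilon}$, and let $W\ne\{0\}$ and $U$ satisfy (3.5). The diagonal entry at $z$ of the orthogonal projector onto $W$ is $\max\{u(z)^2:u\in W,\ \|u\|_2=1\}$. It is at most $\lambda(z)$ everywhere, and at most $L^{-2}$ outside $U$. Taking the trace gives
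$$\dim W\le\lambda(U)+\varepsilon/5.$$
Since $\dim W\ge1$, we get $\dim W\le(1+\varepsilon/4)\lambda(U)$. So $((1+\varepsilon/4)\lambda,L)$ is a majorant. Now apply Theorem 3.6 and (3.8). $\square$

For products of Jacobi, Laguerre and Hermite measures, $\Delta$ grows polynomially in $n$ [19, Chapter VI], and the bound is $\exp(C\varepsilon^{-1}\log^2n)$. In particular, the Gaussian measure is covered with the Hermite polynomials themselves as the basis.

**3.3. Convergence analysis.** Let $E_n(f)$ be the error of best uniform approximation on $[-1,1]^d$ by polynomials of total degree at most $n$.

**THEOREM 3.9.** *Under the assumptions of Theorem 3.7, with probability at least $1-1/n$, every continuous $f$ satisfies*
$$\|f-f_{S_M}\|_{L^2_\rho}\le\big(1+e^{C\varepsilon^{-1}\log^3n}\big)E_n(f).$$

*Proof.* Let $g$ be a best approximation, and write $S=S_M$ and $\sigma=\sigma_{\min}(\widehat{\mathbf D}_S)$. Least squares is an orthogonal projection for the discrete inner product, and $\sum_Sw_z\le1$. Hence
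$$\sigma\|f_S-g\|_{L^2_\rho}\le\|\sqrt w\,(f_S-g)\|_{\ell^2(S)}\le\|\sqrt w\,(f-g)\|_{\ell^2(S)}\le E_n(f).$$
The triangle inequality and Theorem 3.7 finish the proof. $\square$

With $\varepsilon=n^{-1/3}$ the prefactor is $e^{o(n)}$. Thus $(1+o(1))N$ random nodes retain any geometric rate of best approximation. This accounts for the convergence under linear oversampling observed in [21, §4.4], and shows that it persists at high degree.

## 4. Examples

**4.1. Sampling with replacement.** The analysis in [21] uses independent draws, so nodes may repeat. Consider the TD space with fixed $d$, and make $\lfloor cN\rfloor$ draws. The fraction of distinct nodes obtained tends in probability to $1-e^{-c/d!}$, and given their number they form a uniform subset. Since $N/K\to1/d!$, Theorem 3.4 shows that the probability of full rank tends to one for $c>c_d$ and to zero for $c<c_d$, where
$$c_d=-d!\,\log(1-1/d!).$$
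The first values are $c_2\approx1.386$, $c_3\approx1.094$ and $c_4\approx1.021$, and $c_d$ decreases to one. The customary factors between $1.5$ and $2$ mentioned in [21] therefore exceed the threshold for every $d\ge2$ and every measure.

**4.2. A dominant weight.** Any $m$ distinct nodes with positive weights summing to one form the Gauss rule of some measure with infinite support: extend their Jacobi matrix to an infinite one. Fix the nodes, and let one weight in each direction tend to one. The corresponding node $z^*\in\Theta$ then has $w_{z^*}\to1$. If $z^*\notin S$, the constant polynomial shows that
$$\sigma_{\min}(\widehat{\mathbf D}_S)^2\le1-w_{z^*}\to0.$$
So uniform sampling admits no lower bound on $\sigma_{\min}$ that is independent of the measure, unless almost the whole grid is sampled. In particular, Theorem 3.4 holds in cases that no such stability estimate can reach.

## 5. Conclusion

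For every product measure, $(1+o(1))N$ distinct random Gauss nodes determine a total degree polynomial with high probability. The same holds for hyperbolic crosses in fixed dimension $d\ge3$. For total degree spaces in fixed dimension, any fixed oversampling factor above one gives a quasi-polynomial condition number. This holds under uniform sampling for Jacobi measures, and under Christoffel sampling whenever $\Delta$ grows polynomially. We do not claim that the powers of $\log n$ in these bounds are sharp. We also leave open the two-dimensional hyperbolic cross, and whether $M^*=N$ with probability tending to one for total degree spaces in fixed dimension.

## REFERENCES

[1] E. Abbe, A. Shpilka, and A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory*, 61:5229–5252, 2015.

[2] P. Baldi and R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.*, 1:699–729, 2019.

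[3] F. Bartel, M. Schäfer, and T. Ullrich. Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.*, 65:209–248, 2023.

[4] P. Beelen and M. Datta. Generalized Hamming weights of affine Cartesian codes. *Finite Fields Appl.*, 51:130–145, 2018.

[5] A. Chkifa, A. Cohen, and C. Schwab. High-dimensional adaptive sparse polynomial interpolation and applications to parametric PDEs. *Found. Comput. Math.*, 14:601–633, 2014.

[6] A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

[7] A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI J. Comput. Math.*, 3:181–203, 2017.

[8] N. Dyn and M. S. Floater. Multivariate polynomial interpolation on lower sets. *J. Approx. Theory*, 177:34–42, 2014.

[9] O. Geil and T. Høholdt. Footprints or generalized Bezout's theorem. *IEEE Trans. Inform. Theory*, 46:635–641, 2000.

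[10] A. V. Geramita, M. Kreuzer, and L. Robbiano. Cayley–Bacharach schemes and their canonical modules. *Trans. Amer. Math. Soc.*, 339:163–189, 1993.

[11] L. Guo, A. Narayan, T. Zhou, and Y. Chen. Stochastic collocation methods via $\ell_1$ minimization using randomized quadratures. *SIAM J. Sci. Comput.*, 39:A333–A359, 2017.

[12] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Program.*, 82:41–81, 1998.

[13] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inform. Theory*, 63:4298–4316, 2017.

[14] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[15] K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.

[16] G. Mastroianni and V. Totik. Uniform spacing of zeros of orthogonal polynomials. *Constr. Approx.*, 32:181–192, 2010.

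[17] G. Reeves and H. D. Pfister. Reed–Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. *IEEE Trans. Inform. Theory*, 70:920–949, 2024.

[18] P. Seshadri, A. Narayan, and S. Mahadevan. Effectively subsampled quadratures for least squares polynomial approximations. *SIAM/ASA J. Uncertain. Quantif.*, 5:1003–1023, 2017.

[19] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[20] G. Tang and G. Iaccarino. Subsampled Gauss quadrature nodes for estimating polynomial chaos expansions. *SIAM/ASA J. Uncertain. Quantif.*, 2:423–443, 2014.

[21] T. Zhou, A. Narayan, and D. Xiu. Weighted discrete least-squares polynomial approximation using randomized quadratures. *J. Comput. Phys.*, 298:787–800, 2015.
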